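# A Short Proof for Exploratory Preference Optimization: One Supermartingale and One Telescoping Sum

Claude

*Autonomous unpublished manuscript*

## Abstract

Exploratory Preference Optimization (XPO; Xie et al., 2024) adds an optimism term to Direct Preference Optimization. Its main guarantee bounds the sample complexity of learning from preferences in terms of the coverability of the policy class, however poor the coverage of the initial model may be.

We give a short, self-contained proof of this guarantee. The whole XPO objective is controlled by one exponential supermartingale. Completing a square then charges each iterate's suboptimality to the increment of a logarithmic potential, and the increments telescope. The proof needs no sequential extrapolation coefficient, no burn-in analysis, and no inversion of the sigmoid. It gives an explicit bound for every value of the optimism coefficient. At the original value it recovers the original theorem. At the best value it improves $e^{2R_{\max}}$ to $e^{R_{\max}/2}$ and saves logarithmic factors.

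## 1 Introduction

In reinforcement learning from human feedback (RLHF), a language model learns from comparisons between responses. A response that is never generated is never compared, so passive methods are limited by what the initial model tends to produce. Deliberate exploration is meant to remove this limit.

Xie et al. (2024) showed that a small change to Direct Preference Optimization (DPO; Rafailov et al., 2023) is enough. Their algorithm, XPO, penalizes the log-probability of responses drawn from the reference model. For fixed reward scales, it finds an $\varepsilon$-optimal policy in a class $\Pi$ from $\widetilde O(C_{\mathsf{cov}}(\Pi)\log|\Pi|/\varepsilon^2)$ comparisons, where $C_{\mathsf{cov}}$ is the coverability coefficient.

The analysis is considerably longer than the algorithm. It proves separate concentration bounds for the likelihood and the optimism term. It converts Hellinger distance to probability error, and then to reward error. It proves an intermediate theorem about the Sequential Extrapolation Coefficient (SEC). Finally, it bounds the SEC by assigning each trajectory a burn-in time and invoking a potential lemma of Xie et al. (2023). How much of this does the theorem need?

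### 1.1 Contributions

We prove Theorem 3.1 of Xie et al. (2024) for the same algorithm, assumptions and parameter choice. Beyond elementary inequalities, we use only Hoeffding's lemma and Ville's inequality. The argument rests on one fact:

> *An XPO iterate can be far from optimal only if it substantially increases a potential, and that potential never exceeds $\log(T+1)$.*

**Technical highlights.**

1. *The objective is not split.* One exponential moment bound (Lemma 3.2) handles the likelihood and the optimism term together. An exact odds-ratio identity produces the squared reward error directly. This replaces Lemmas C.5–C.8 of the original proof, and it accounts for the better dependence on $R_{\max}$.
2. *Time is not split.* We add two fictitious rounds to the data, one from the covering distribution and one from the next iterate. They cost an additive $1/2$, and the resulting bound telescopes from the start. This removes the SEC, the burn-in times and the external potential lemma.

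**Closest prior work.** The regret identity in Lemma 3.1 is that of Xie et al. (2024), and we reprove it. Placing a loss and an optimism term in one exponential moment follows Zhang (2021). Logarithmic potentials for coverability are due to Xie et al. (2023). Appendix A gives further attribution.

### 1.2 Paper Organization

Section 2 fixes the setting. Section 3 contains the algorithm, the theorem and its complete proof, and Section 4 concludes. The appendices cover related work, the two standard tools, the SEC version of the theorem, and the need for a scale normalization.

**Notation.** We write $\sigma(x)=1/(1+e^{-x})$, and $a\lesssim b$ when $a$ is at most an absolute constant times $b$. As in the original proof, we sum over trajectories, so state and action spaces are countable.

## 2 Background

**Deterministic contextual MDPs.** An episode starts at a random state $s_1\sim\rho$. At each step $h=1,\dots,H$, a policy draws $a_h\sim\pi(\cdot\mid s_h)$, and the next state is a deterministic, possibly unknown, function of $(s_h,a_h)$. States at different steps are distinct. For a trajectory $\tau$, let
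$$r(\tau)=\sum_h r(s_h,a_h),\qquad \pi(\tau)=\prod_h\pi(a_h\mid s_h),\qquad d^\pi(\tau)=\rho(s_1)\pi(\tau).$$
Rewards satisfy $r(\tau)\in[0,R_{\max}]$.

**Preference feedback.** Comparing two trajectories $\tau,\tilde\tau$ with the same initial state yields a label $y\in\{\pm1\}$, where $y=1$ means that $\tau$ is preferred. Labels follow the model of Bradley and Terry (1952):
$$\mathbb P(y\mid\tau,\tilde\tau)=\sigma(yu),\qquad u:=r(\tau)-r(\tilde\tau).\tag{1}$$

**KL-regularized objective.** Given a reference policy $\pi_{\mathsf{ref}}$ and $\beta>0$, define
$$J_\beta(\pi)=\mathbb E_{\tau\sim d^\pi}\Big[r(\tau)-\beta\log\frac{\pi(\tau)}{\pi_{\mathsf{ref}}(\tau)}\Big].\tag{2}$$
Let $\pi^\star$ maximize $J_\beta$ over all policies, and put $\mathrm{Reg}(\pi)=J_\beta(\pi^\star)-J_\beta(\pi)$. A policy that leaves the support of $d^{\pi_{\mathsf{ref}}}$ has value $-\infty$, so we consider only trajectories in that support and policies that stay in it.

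## 3 Exploratory Preference Optimization

We recall the algorithm (Section 3.1), state its guarantee (Section 3.2), and give the proof (Section 3.3).

### 3.1 The XPO Algorithm

**Algorithm 1** (XPO; Xie et al., 2024). The inputs are a finite policy class $\Pi$, a number of rounds $T$, and coefficients $\alpha,\beta>0$. Start from $\pi^{(1)}=\pi_{\mathsf{ref}}$. For $t=1,\dots,T$:

1. Draw an initial state from $\rho$. From that state, independently draw $\tau^{(t)}\sim\pi^{(t)}$ and $\tilde\tau^{(t)}\sim\pi_{\mathsf{ref}}$, and observe their label $y^{(t)}$.
2. Let $\pi^{(t+1)}$ be any minimizer over $\pi\in\Pi$ of
$$\sum_{i=1}^t\left\{\alpha\log\pi(\tilde\tau^{(i)})-\log\sigma\left(y^{(i)}\Big[\beta\log\frac{\pi(\tau^{(i)})}{\pi_{\mathsf{ref}}(\tau^{(i)})}-\beta\log\frac{\pi(\tilde\tau^{(i)})}{\pi_{\mathsf{ref}}(\tilde\tau^{(i)})}\Big]\right)\right\}.\tag{3}$$

The output $\hat\pi$ is the policy among $\pi^{(1)},\dots,\pi^{(T+1)}$ with the largest value of $J_\beta$.

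### 3.2 Theoretical Guarantees

The assumptions and the complexity measure are those of Xie et al. (2024).

**Assumption 3.1 (Policy realizability).** $\pi^\star\in\Pi$.

**Assumption 3.2 (Bounded density ratios).** For some $V_{\max}>0$, every $\pi\in\Pi$ and every $\tau$ satisfy $\big|\beta\log\frac{\pi(\tau)}{\pi_{\mathsf{ref}}(\tau)}\big|\le V_{\max}$.

**Definition 3.1 (Coverability).** With $\mu$ ranging over distributions on trajectories,
$$C_{\mathsf{cov}}(\Pi)=\inf_\mu\ \sup_{\tau}\ \max_{\pi\in\Pi}\ \frac{d^\pi(\tau)}{\mu(\tau)}.$$

We abbreviate $R=R_{\max}$, $V=V_{\max}$ and $C=C_{\mathsf{cov}}(\Pi)$. Summing over $\tau$ shows that $C\ge\sum_\tau\max_{\pi\in\Pi}d^\pi(\tau)\ge1$. Hence the infimum is attained at $\mu\propto\max_{\pi\in\Pi}d^\pi$, and we fix this $\mu$.

**Theorem 3.1 (Sample complexity of XPO).** *Let Assumptions 3.1 and 3.2 hold. For any $\alpha,\beta>0$ and $\delta\in(0,1)$, set*
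$$\lambda=\alpha/\beta,\qquad L=\log(|\Pi|/\delta),\qquad B=(4+8V)e^{R/2}.$$
*With probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$J_\beta(\pi^\star)-J_\beta(\hat\pi)\le\frac{4L+1}{\lambda T}+\lambda B^2C\log(T+1).\tag{4}$$
*In particular, let $T\ge2$ and $V+R\ge1$, and take $\alpha=\frac{c\,\beta}{(V+R)e^{2R}}\sqrt{\frac{\log(|\Pi|T/\delta)}{TC}}$ for any absolute constant $c>0$. Then, with probability at least $1-\delta$,*
$$J_\beta(\pi^\star)-J_\beta(\hat\pi)\lesssim(V+R)e^{2R}\sqrt{\frac{C\log(|\Pi|T/\delta)\log^2T}{T}}.\tag{5}$$

Equation (5) is Theorem 3.1 of Xie et al. (2024).

**Statistical efficiency.** Choosing $\lambda$ to balance the two terms of (4) gives the sharper bound
$$J_\beta(\pi^\star)-J_\beta(\hat\pi)\le(8+16V)\,e^{R/2}\sqrt{\frac{C\,(4L+1)\log(T+1)}{T}}.\tag{6}$$

**Remark 3.1 (Normalization).** The conditions $T\ge2$ and $V+R\ge1$ are implicit in the original theorem. Its right side vanishes at $T=1$, and its proof applies a sigmoid lemma (Lemma C.8 there) that requires $R\ge1$. Appendix D shows that (5) is false without a lower bound on $V+R$. Bounds (4) and (6) need neither condition.

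### 3.3 Proof of Theorem 3.1

Let $\mathbb E_\nu$ denote expectation over one round $(\tau,\tilde\tau,y)$ in which $\tau$ is drawn from the policy $\nu$ and $\tilde\tau$ from $\pi_{\mathsf{ref}}$. Define
$$g_\pi(\tau)=\beta\log\frac{\pi(\tau)}{\pi^\star(\tau)},\qquad\Delta_\pi=g_\pi(\tau)-g_\pi(\tilde\tau),\qquad b_\pi=\mathbb E_\nu[g_\pi(\tilde\tau)].$$
The number $b_\pi$ does not depend on $\nu$. For $\pi\in\Pi$, the two assumptions give $|g_\pi|\le2V$ and $|\Delta_\pi|\le4V\le B/2$.

**Lemma 3.1 (Regret identity).** *There is a positive function $Z$ such that*
$$\pi^\star(\tau)=\frac{\pi_{\mathsf{ref}}(\tau)e^{r(\tau)/\beta}}{Z(s_1)},\qquad\text{and}\qquad\mathrm{Reg}(\pi)=\beta\,\mathrm{KL}(d^\pi\|d^{\pi^\star}).\tag{7}$$
*In particular, $\mathrm{Reg}(\pi)=b_\pi+\mathbb E_\pi[\Delta_\pi]$ for $\pi\in\Pi$.*

**Proof.** Set $Z=1$ after step $H$. Recursively define $Z(s)=\sum_a\pi_{\mathsf{ref}}(a\mid s)e^{r(s,a)/\beta}Z(s')$, where $s'$ is the successor of $(s,a)$; this is finite because total rewards are bounded. The summands, divided by $Z(s)$, define a policy $\pi^\circ$. Multiplying along a trajectory gives $\pi^\circ(\tau)=\pi_{\mathsf{ref}}(\tau)e^{r(\tau)/\beta}/Z(s_1)$. Thus (2) reads
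$$J_\beta(\pi)=\beta\,\mathbb E_{s_1\sim\rho}\log Z(s_1)-\beta\,\mathrm{KL}(d^\pi\|d^{\pi^\circ}).$$
So $d^{\pi^\star}=d^{\pi^\circ}$, which proves (7). Finally, $\beta\,\mathrm{KL}(d^\pi\|d^{\pi^\star})=\mathbb E_\pi[g_\pi(\tau)]=b_\pi+\mathbb E_\pi[\Delta_\pi]$. ∎

By (7), the square bracket in (3) equals $u+\Delta_\pi$. Subtracting the objective at $\pi^\star$, we see that XPO minimizes the sum over past rounds of
$$\ell_\pi=\lambda g_\pi(\tilde\tau)+\log\frac{\sigma(yu)}{\sigma(y(u+\Delta_\pi))},\qquad\text{where }\ell_{\pi^\star}=0.\tag{8}$$

**Lemma 3.2 (Exponential moment of the objective).** *For every $\pi\in\Pi$ and every policy $\nu$,*
$$\mathbb E_\nu\big[e^{-\ell_\pi/2}\big]\le e^{-m_\nu(\pi)/2},\qquad\text{where}\quad m_\nu(\pi):=\lambda b_\pi-2\lambda^2V^2+\frac{\mathbb E_\nu[\Delta_\pi^2]}{B^2}.$$

**Proof.** Fix $(\tau,\tilde\tau)$, and write $\Delta=\Delta_\pi$, $p=\sigma(u)$ and $q=\sigma(u+\Delta)$. By (1), averaging $e^{-\ell_\pi/2}$ over $y$ gives $e^{-\lambda g_\pi(\tilde\tau)/2}A$, where
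$$A=\sqrt{pq}+\sqrt{(1-p)(1-q)}.$$
The odds satisfy $p(1-q)=e^{-\Delta}q(1-p)$, so
$$1-A^2=\Big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\Big)^2=q(1-p)\big(1-e^{-\Delta/2}\big)^2.$$
Negating both $u$ and $\Delta$ leaves $A$ unchanged, so we may assume $\Delta\ge0$. Then $q(1-p)\ge p(1-p)\ge e^{-R}/4$. Also $e^x\ge1+x$ gives $1-e^{-\Delta/2}\ge\Delta/(2+\Delta)\ge\Delta/(2+4V)$. Hence
$$A^2\le1-\Delta^2/B^2.\tag{9}$$
By Cauchy–Schwarz, Hoeffding's lemma for $g_\pi\in[-2V,2V]$, and (9),
$$\big(\mathbb E_\nu e^{-\ell_\pi/2}\big)^2\le\mathbb E_\nu\big[e^{-\lambda g_\pi(\tilde\tau)}\big]\,\mathbb E_\nu[A^2]\le e^{-\lambda b_\pi+2\lambda^2V^2}\,e^{-\mathbb E_\nu[\Delta_\pi^2]/B^2}.\qquad∎$$

**Proof of Theorem 3.1.**

*Step 1: the supermartingale.* Let $\ell^{(i)}_\pi$ be the value of (8) in round $i$. By Lemma 3.2, for each fixed $\pi\in\Pi$,
$$\exp\Big(\tfrac12\sum_{i\le t}\big(m_{\pi^{(i)}}(\pi)-\ell^{(i)}_\pi\big)\Big)$$
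is a nonnegative supermartingale starting at $1$. Ville's inequality and a union bound show that, with probability at least $1-\delta$,
$$\sum_{i\le t}m_{\pi^{(i)}}(\pi)\le\sum_{i\le t}\ell^{(i)}_\pi+2L\qquad\text{for all }\pi\in\Pi\text{ and }t\ge1.$$
We work on this event. Fix $t\ge1$, take $\pi=\pi^{(t+1)}$, and write $\Delta=\Delta_{\pi^{(t+1)}}$. The sum on the right is at most $0$, because $\pi^{(t+1)}$ minimizes it and $\pi^\star\in\Pi$. Substituting $b_\pi=\mathrm{Reg}(\pi)-\mathbb E_\pi[\Delta]$ gives
$$\lambda t\,\mathrm{Reg}(\pi^{(t+1)})\le2L+2\lambda^2V^2t+\lambda t\,\mathbb E_{\pi^{(t+1)}}[\Delta]-\frac1{B^2}\sum_{i\le t}\mathbb E_{\pi^{(i)}}[\Delta^2].\tag{10}$$

*Step 2: completing the square.* Let $\mathbb E_\mu$ draw $\tau\sim\mu$, and then $\tilde\tau\sim\pi_{\mathsf{ref}}$ from the initial state of $\tau$. Define
$$w_1=1,\qquad w_i=\frac{d^{\pi^{(i)}}(\tau)}{\mu(\tau)}\ \ (i\ge2),\qquad W_t=\sum_{i\le t}w_i,\qquad\Phi_t=\mathbb E_\mu\log W_t.$$
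Each $w_i$ has mean $1$ and is at most $C$. For $i\ge2$ we have $\mathbb E_{\pi^{(i)}}[f]=\mathbb E_\mu[w_if]$ for every bounded $f(\tau,\tilde\tau)$.

The sum $W_{t+1}$ consists of the real rounds $2,\dots,t$ and two fictitious ones, $w_1$ and $w_{t+1}$. Since $\Delta^2\le B^2/4$,
$$\mathbb E_\mu[W_{t+1}\Delta^2]\le\sum_{i\le t}\mathbb E_{\pi^{(i)}}[\Delta^2]+\frac{B^2}2.$$
The last two terms of (10) therefore total at most
$$\frac12+\mathbb E_\mu\Big[\lambda t\,w_{t+1}\Delta-\frac{W_{t+1}\Delta^2}{B^2}\Big]\le\frac12+\frac{(\lambda tB)^2}4\,\mathbb E_\mu\Big[\frac{w_{t+1}^2}{W_{t+1}}\Big],$$
where we maximized the quadratic in $\Delta$ pointwise. Moreover,
$$\frac{w_{t+1}^2}{W_{t+1}}\le C\Big(1-\frac{W_t}{W_{t+1}}\Big)\le C\log\frac{W_{t+1}}{W_t}.$$
We conclude that
$$\lambda t\,\mathrm{Reg}(\pi^{(t+1)})\le2L+\frac12+2\lambda^2V^2t+\frac{(\lambda tB)^2C}4\,(\Phi_{t+1}-\Phi_t).\tag{11}$$

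*Step 3: telescoping.* The potential increases from $\Phi_1=0$, and Jensen's inequality gives $\Phi_{T+1}\le\log\mathbb E_\mu W_{T+1}=\log(T+1)$. In (11), use $\mathrm{Reg}(\hat\pi)\le\mathrm{Reg}(\pi^{(t+1)})$ on the left and $t\le T$ in the last term. Summing over $t=1,\dots,T$ and dividing by $\lambda T(T+1)/2$ yields
$$\mathrm{Reg}(\hat\pi)\le\frac{4L+1}{\lambda T}+2\lambda V^2+\frac12\lambda B^2C\log(T+1).$$
This proves (4), since $2V^2\le B^2/32\le\frac12B^2C\log(T+1)$.

For (5), put $K=(V+R)e^{2R}$ and $L_T=\log(|\Pi|T/\delta)$, so that $\lambda=\frac cK\sqrt{L_T/(TC)}$. The conditions $V+R\ge1$ and $T\ge2$ give $B\le12K$, $4L+1\le4L_T$ and $\log(T+1)\le2\log T$. The right side of (4) is then at most $(4/c+288c\log T)\,K\sqrt{CL_T/T}$. ∎

## 4 Discussion

Each structural feature of the problem enters the proof once. Deterministic transitions give (7), the Bradley–Terry model gives Lemma 3.2, and coverability gives $w_t\le C$. From the optimization step we use only that each iterate's objective is no larger than that of $\pi^\star$. If (3) is minimized to additive error $\eta$, the same proof therefore gives (4) with $L+\eta/2$ in place of $L$.

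The exponential factor comes from the single estimate $p(1-p)\ge e^{-R}/4$, which bounds the variance of a label from below. Comparing against a stronger policy than $\pi_{\mathsf{ref}}$ can make labels more informative, as M. Chen et al. (2025) exploit. It would be interesting to know whether such methods admit an equally short analysis.

## Appendix A: Related Work

**Analyses of XPO and related algorithms.** The original proof is the only earlier proof of (5) that we know. Huang et al. (2024, Appendix J) adapt it to reward feedback, again through the SEC. Other works analyze different algorithms:

- F. Chen et al. (2025) obtain guarantees under state-action coverability for outcome and preference feedback.
- M. Chen et al. (2025) obtain polynomial dependence on $R_{\max}$ by changing the bonus and updating the comparison policy. Our improvement (6) concerns XPO itself.
- Kim et al. (2026) study on-policy DPO, and Nan et al. (2026) study exploration in Nash preference optimization.

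**KL-regularized reinforcement learning.** The formula for $\pi^\star$ in (7) is classical (Ziebart, 2010). Rafailov et al. (2024) applied it to token-level DPO. Xie et al. (2024) extended this to deterministic contextual MDPs and derived the regret decomposition.

**Exponential moment methods.** Taking the square root of a likelihood ratio is standard (van de Geer, 2000; Zhang, 2006), and the original proof does so for the DPO term. Zhang (2021) treats a squared loss and an optimism term within one log-partition function. Lemma 3.2 applies that idea to the XPO loss.

**Coverability potentials.** Xie et al. (2023) introduced the per-state logarithmic potential. Their potential lemma has a multiple of $\mu$ in the denominator, and they apply it after a burn-in time. Amortila et al. (2024, Lemma E.3) include the current distribution in the denominator, also using a burn-in time. Seeding the cumulative occupancy with $\mu$ is the analogue of ridge regularization in linear bandits. We recall a similarly regularized change of measure from F. Chen et al. (2025), and claim no novelty for that device. Our contribution is the direct route from the XPO objective to (11), and the sharper bound it yields.

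## Appendix B: Technical Tools

**Lemma B.1 (Hoeffding, 1963).** *If $X\in[a,b]$ almost surely, then $\mathbb Ee^{\theta X}\le\exp\big(\theta\,\mathbb EX+\theta^2(b-a)^2/8\big)$ for every real $\theta$.*

**Lemma B.2 (Ville, 1939).** *If $(M_t)_{t\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P(\exists t:M_t\ge x)\le1/x$ for every $x>0$.*

## Appendix C: General Version of Theorem 3.1

Xie et al. (2024, Theorem 3.1′) also give an SEC bound, which covers Algorithm 1 and a variant with general sampling. Our proof of Theorem 3.1 does not need this bound, but the same argument yields it.

In the variant, $\tilde\tau^{(t)}$ is drawn from a policy $\tilde\pi^{(t)}$ determined by $\pi^{(1)},\dots,\pi^{(t)}$. The optimism term in round $t$ is evaluated on $t$ fresh independent trajectories from $\tilde\pi^{(t)}$. For Algorithm 1, set $\tilde\pi^{(t)}=\pi_{\mathsf{ref}}$.

Write $\mathbb E_{\nu,\tilde\nu}$ for a round with $\tau\sim\nu$ and $\tilde\tau\sim\tilde\nu$. With $\Delta=\Delta_{\pi^{(t+1)}}$, define
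$$G_t=\mathbb E_{\pi^{(t+1)},\tilde\pi^{(t)}}[\Delta],\qquad D_t=\sum_{i\le t}\mathbb E_{\pi^{(i)},\tilde\pi^{(i)}}[\Delta^2],\qquad I_t=\frac{G_t^2}{\max\{V^2,D_t\}}.$$
The SEC is the supremum over policy sequences of $\sum_{t=1}^{T-1}I_t$ plus a nonnegative initial term. The original proof uses it as an upper bound on this sum along the run, and treats it as at least a constant. We state the result for any such bound.

**Theorem 3.1′.** *Let Assumptions 3.1 and 3.2 hold, and let $T\ge2$. Suppose that $S\ge1$ satisfies $\sum_{t=1}^{T-1}I_t\le S$ almost surely. Then Algorithm 1 and the variant each satisfy, with probability at least $1-\delta$,*
$$\mathrm{Reg}(\hat\pi)\le\frac{4L_T+1}{\lambda T}+\lambda B^2S.$$

When $V+R\ge1$, the original choice $\lambda=\frac cK\sqrt{L_T\log T/(TS)}$ gives the original bound $\mathrm{Reg}(\hat\pi)\lesssim K\sqrt{SL_T\log T/T}$.

**Proof.** We claim that, with probability at least $1-\delta$, for all $t\le T$,
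$$\lambda t\,\mathrm{Reg}(\pi^{(t+1)})\le2L_T+2\lambda^2V^2t+\lambda tG_t-D_t/B^2.\tag{12}$$
For Algorithm 1 this follows from (10).

For the variant, fix $t$ and $\pi\in\Pi$. Let $k^{(i)}_\pi$ be the second term of (8) in round $i$, and let $\xi_1,\dots,\xi_t$ be the fresh trajectories of round $t$. Put $\tilde b_\pi=\mathbb E_{\xi\sim d^{\tilde\pi^{(t)}}}[g_\pi(\xi)]$, and consider
$$\exp\Big(\tfrac12\sum_{i\le t}\big(B^{-2}\,\mathbb E_{\pi^{(i)},\tilde\pi^{(i)}}[\Delta_\pi^2]-k^{(i)}_\pi\big)\Big)\cdot\exp\Big(\tfrac12\sum_{j\le t}\big(\lambda\tilde b_\pi-2\lambda^2V^2-\lambda g_\pi(\xi_j)\big)\Big).$$
Given everything before the fresh draws, the second factor has mean at most $1$ by Hoeffding's lemma. The first factor is a supermartingale in $t$ starting at $1$, because (9) holds for every pair of trajectories. So the product has mean at most $1$.

By Markov's inequality and a union bound, with probability at least $1-\delta$ the product is at most $e^{L_T}$ for all $\pi\in\Pi$ and $t\le T$. At $\pi=\pi^{(t+1)}$, the excess objective $\sum_ik^{(i)}_\pi+\lambda\sum_jg_\pi(\xi_j)$ is nonpositive, and $\mathrm{Reg}(\pi)=\tilde b_\pi+G_t$ by (7). This gives (12).

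By AM–GM, $\lambda tG_t\le(V^2+D_t)/B^2+(\lambda tB)^2I_t/4$. Hence (11) holds with $L_T$ in place of $L$ and $I_t$ in place of $C(\Phi_{t+1}-\Phi_t)$. Sum over $t\le T-1$, divide by $\lambda T(T-1)/2$, and use $2V^2\le B^2S/2$. ∎

## Appendix D: Additional Proofs

**Proposition D.1 (Necessity of a normalization).** *For every $c>0$, the guarantee (5), with its stated choice of $\alpha$, fails if $V+R$ may be arbitrarily small.*

**Proof.** Fix $T\ge2$ and $\delta=1/4$. Take $H=1$, one state, and two actions $\mathsf a,\mathsf b$, with
$$\pi_{\mathsf{ref}}(\mathsf a)=\frac1{2T},\qquad r(\mathsf a)=\beta\log(2T-1),\qquad r(\mathsf b)=0.$$
By (7), $\pi^\star$ is uniform. Let $\Pi=\{\pi^\star,\pi'\}$, where $\pi'(\mathsf b)=1/4$. The assumptions hold with $V=R=\beta\log(2T)$, and $C=5/4$.

As $\beta\to0$, the prescribed $\alpha$ tends to a positive limit, while $V\to0$. Choose $\beta$ small enough that $4V<\alpha\log2$ and $R\le1$.

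With probability $(1-\frac1{2T})^T\ge\frac12$, every reference draw is $\mathsf b$. Since $\log\sigma$ is $1$-Lipschitz, on this event $\ell^{(i)}_{\pi'}\le-\alpha\log2+4V<0$ in every round. All iterates are then $\pi_{\mathsf{ref}}$ or $\pi'$. Both are at total variation distance at least $1/4$ from $\pi^\star$, so (7) and Pinsker's inequality give $\mathrm{Reg}(\hat\pi)\ge\beta/8$.

The right side of (5) is $O\big(\beta\log^{5/2}(2T)/\sqrt T\big)$. For large $T$, (5) therefore fails with probability at least $1/2>\delta$. ∎
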